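# Generic Weights Suffice: Sample Efficient Online RL with Deep Networks in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration with a neural Q-function is exponentially hard in the worst case, even in deterministic MDPs with exact rewards. We show that in this setting, for a broad class of smooth networks, the hard instances occupy a set of weights of measure zero. Suppose that $Q^*$ is a network with $D$ weights and $d$ inputs, consisting of a dense sigmoid, tanh, softplus or GELU layer followed by an arbitrary real-analytic architecture of any depth. For almost every weight vector, a simple online algorithm plays near-optimally in all but $O(HdD^2)$ episodes, where $H$ is the horizon. It needs no simulator and no completeness, gap, coverage or feature-richness assumption. For families that are polynomial of degree $\Delta$ in their parameters, we prove the bound $HD(1+\log_2\Delta)$, whose dependence on $D$ and $\Delta$ is optimal. The null set cannot be removed, and the network theorem fails for a single ReLU or cosine neuron.

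## 1 Introduction

The cost of supervised learning with standard neural networks is polynomial in their size. Exploration in reinforcement learning (RL) behaves differently. In deterministic MDPs its cost is bounded by the eluder dimension of the class containing $Q^*$ [RV13, WV17], and this dimension is exponential for very small networks [DYM21, LKFS22].

Huang, Huang, Kakade, Lee, Lei, Wang and Yang [HHK+21a] obtained bounds far below the eluder dimension by letting the learner choose generic *inputs*. Their two-layer network results use a simulator whose features fill a ball. Their online result, for polynomial families, requires the action features at every state to have positive Lebesgue measure, which excludes every finite action set. They showed that this requirement cannot simply be dropped in the worst case. They asked for more natural conditions for online RL, and for a treatment of deep networks. Both problems lead to one question:

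> *Can a learner with no control over the features explore at a cost polynomial in the number of weights of a deep Q-network?*

We answer it affirmatively for deterministic MDPs with exact rewards, the model of their online result. Genericity can be moved from the inputs to the *weights*. The dynamics, features and initial states may then be adversarial. For example, one null set of weights serves for all deterministic MDPs with rational features.

The difficulty is global. Counting dimensions shows that at most $D$ observations can remove a local degree of freedom. They may still leave exponentially or infinitely many distant networks that fit the data, and an adversary could try to reveal these one at a time. We exclude this by a rigidity argument for analytic networks, and by a tower of function fields for polynomial families.

### 1.1 Summary of our results

**Table 1.** Number of episodes spent exploring in a deterministic MDP under realizability. A factor $H$ is omitted.

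| | Rank $k$, degree $p$ polynomial | Polynomial network, $L$ layers of degree $p$ | Deep analytic network |
|---|---|---|---|
| All parameters, any features [WV17] | $O(d^p)$ | $O(d^{p^L})$ | exponential (unavoidable) |
| All parameters, positive-measure features at every state [HHK+21a] | $O(dk)$ | $O(D)$ | not covered |
| **Almost all parameters, any features** | $O(dk\log p)$ | $O(DL\log p)$ | $O(dD^2)$ |

Some comments on Table 1 are in order.

- The last entry is the main result, Theorem 3.5. The layers after the first affect the bound only through $D$.
- For analytic networks, the decision to explore is a linear-algebra test on features. The network is accessed by fitting the data, and any exact fit may be used.
- The polynomial entries follow from Theorem 4.1. They are consistent with the $\Omega(d^p)$ lower bound of [HHK+21a], whose instances use finitely many parameter values.
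- Theorem 4.4 shows that neither the null set nor the restriction on the first activation can be removed.
- As in the polynomial results of [HHK+21a], rewards and arithmetic are exact. We make no claim about noise or about the time needed to fit a network.

### 1.2 Related Work

**Deterministic RL.** Wen and Van Roy [WV17] bound the number of suboptimal episodes by the eluder dimension, and [DLMW20] allow misspecification. Recent algorithms for deterministic dynamics assume linear $Q^\pi$-realizability [KZW26] or linear Bellman completeness [MRO26]. Our reduction in Section 3.1 follows the known/unknown scheme of [LLW08, WV17, DLMW20]. The new part is the bound on how often a value can be unknown.

**Identification from generic inputs.** About $2D$ generic evaluations identify every member of a $D$-dimensional analytic or algebraic family [Son02, HHK+21b, AGA+23]. This principle drives the polynomial results of [HHK+21a]. It does not apply to prescribed inputs, such as binary features selected by an adversary.

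**Identification of networks.** Fefferman [Fef94] and Vlačić and Bölcskei [VB21] recover deep tanh networks, up to symmetry, from their whole input-output map. Rank and stable sampling for tanh networks are studied in [GT26]. Theorem 3.4 allows any analytic architecture after the first layer, so the weights may be far from identifiable. It predicts values from finitely many inputs that may lie in special position.

**Generic rigidity.** Comparing tangent spaces at two solutions with the same generic measurements goes back to Connelly [Con05]. See [KTT15, CMNT23] for matrix and tensor completion. Describing identifiable quantities as a subfield is also standard [OPPS22]. We use both ideas, together with classical Wronskian and separate-rationality arguments [BM48].

## 2 Preliminaries

A deterministic episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, unknown transitions $s_{h+1}=T_h(s_h,a_h)$, and unknown real rewards $r_h(s_h,a_h)$. Put $V^*_{H+1}=0$ and
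$$Q_h^*(s,a)=r_h(s,a)+V^*_{h+1}(T_h(s,a)),\qquad V_h^*(s)=\sup_aQ_h^*(s,a).$$
These values are assumed finite.

Interaction is online. In each episode an adversary, possibly adaptive, selects $s_1$. The learner then takes $H$ actions and observes the states and rewards. The episode is *$\epsilon$-optimal* if its total reward is at least $V_1^*(s_1)-\epsilon$.

### 2.1 Function approximation

The learner knows a family $\{f_\theta:\mathbb R^d\to\mathbb R\}_{\theta\in\mathbb R^D}$ and feature maps $\phi_h:\mathcal S\times\mathcal A\to\mathcal X$. Here $\mathcal X\subset\mathbb R^d$ is any countable set, for example $\mathbb Q^d$.

**Assumption 2.1 (Realizability).** There are $\theta_1,\dots,\theta_H$ with $Q_h^*=f_{\theta_h}\circ\phi_h$.

For fixed dynamics and features, every choice of parameters with finite values is realized by exactly one reward function, given by the Bellman equation. Thus "almost every parameter" means almost every realizable reward, in this parameterization.

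Countability does not exclude continuous actions. Suppose $\mathcal A$ is a separable metric space and each $Q_h^*(s,\cdot)$ is continuous. Restricting to a countable dense set of actions leaves the optimal values unchanged. From countably many initial states, only countably many features are then reachable.

We say that a finite set $S$ *determines $x$ at $\theta$* if every $\theta'\in\mathbb R^D$ with $f_{\theta'}|_S=f_\theta|_S$ satisfies $f_{\theta'}(x)=f_\theta(x)$. The competitor $\theta'$ need not be generic, bounded or close to $\theta$.

**Definition 2.2 (Closure rule).** A *closure rule of length $E$* assigns a set $\mathrm{cl}(S)\subset\mathbb R^d$ to each finite sequence $S$ in $\mathbb R^d$, so that:

1. if $x\in\mathrm{cl}(S)$, then $S$ determines $x$ at almost every $\theta$;
2. every sequence with $x_t\notin\mathrm{cl}(x_1,\dots,x_{t-1})$ for all $t$ has at most $E$ terms.

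**Notation.** We write $\tilde x=(1,x)\in\mathbb R^{d+1}$. "Null" refers to Lebesgue measure, and "analytic" means real-analytic. We use freely that a nonzero analytic function on a connected open set has a null zero set.

## 3 Deep Network Function Approximation

**Definition 3.1 (Deep analytic network).** Let $\sigma$ be the logistic sigmoid, tanh, softplus or GELU, applied coordinatewise. Let $G:\mathbb R^m\times\mathbb R^q\to\mathbb R$ be any analytic function. The network is
$$f_\theta(x)=G\big(\sigma(W\tilde x),\eta\big),\qquad \theta=(W,\eta)\in\mathbb R^{m\times(d+1)}\times\mathbb R^q .$$
It has $D=m(d+1)+q$ weights.

The head $G$ may combine any number of affine layers, analytic activations, products, residual connections, softmax attention layers, and layer normalizations with a positive stabilizing constant. Its weights may be shared or redundant.

### 3.1 Warmup: From closure rules to exploration

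Algorithm 1 tries an action of undetermined value whenever one is available. After the last such action in an episode, it reaches either the end of the episode or a state whose optimal value it knows. This produces one exact label.

> **Algorithm 1: Online RL with a closure rule**
>
> For each $h$, keep a labeled list $S_h$, initially empty, and any $\hat\theta_h$ that fits it. Write $\hat V_h(s)=\sup_af_{\hat\theta_h}(\phi_h(s,a))$ and $\hat V_{H+1}=0$. In every episode:
>
> 1. For $h=1,\dots,H$:
>    - If some action $a$ has $\phi_h(s_h,a)\notin\mathrm{cl}(S_h)$, play it and call step $h$ *exploring*.
>    - Otherwise play any $a$ with $f_{\hat\theta_h}(\phi_h(s_h,a))\ge\hat V_h(s_h)-\epsilon/H$.
> 2. If some step was exploring, let $h$ be the last one. Append $\phi_h(s_h,a_h)$ to $S_h$ with label $r_h(s_h,a_h)+\hat V_{h+1}(s_{h+1})$, and refit $\hat\theta_h$.

**Lemma 3.2.** *Given a closure rule of length $E$ and a countable $\mathcal X$, there is a null set $\mathcal N\subset\mathbb R^D$ with the following property. In every deterministic MDP satisfying Assumption 2.1 with $\theta_1,\dots,\theta_H\notin\mathcal N$, for every $\epsilon>0$ and every sequence of initial states, all but at most $HE$ episodes of Algorithm 1 are $\epsilon$-optimal.*

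*If optimal actions exist, one may take $\epsilon=0$. If $\theta_1=\dots=\theta_H$ and the lists are pooled, the bound is $E$.*

### 3.2 A closure rule for deep networks

The rule uses only the features and the number $D$.

**Definition 3.3 (Batches and blocks).** A *batch* is a finite sequence in $\mathbb R^d$. Its *blocks* are linearly independent subspaces of $\mathbb R^{d+1}$, built by processing its points $x$ in order.

- If $\tilde x$ is outside the sum of the current blocks, add the block $\mathbb R\tilde x$.
- Otherwise decompose $\tilde x$ along the blocks, and replace those in which it has a nonzero component by their sum.

The batch *covers* $x_0$ if $\tilde x_0$ lies in a single block.

Each block is spanned by the vectors $\tilde x$ of the batch that it contains. For example, two distinct points cover only themselves, while three distinct collinear points cover their line.

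**Theorem 3.4 (Global determination).** *Consider a network as in Definition 3.1. Let $S$ be the union of $2D^2$ pairwise disjoint batches, each of which covers $x_0$. Then $S$ determines $x_0$ at almost every $\theta$.*

To obtain a closure rule, maintain $2D^2$ batches, initially empty. The closure consists of the stored points and the points covered by every batch. A new point outside the closure is stored in the first batch that does not cover it.

**Theorem 3.5 (Main result).** *For every network as in Definition 3.1, this is a closure rule of length $2D^2(2d+1)$. Hence, for every countable $\mathcal X$, there is a null set of weights outside which Algorithm 1 is $\epsilon$-optimal in all but*
$$2HD^2(2d+1)$$
*episodes. This holds in every deterministic MDP satisfying Assumption 2.1, for every $\epsilon>0$ and every sequence of initial states.*

Complete proofs are in Appendix A. The proof of Theorem 3.4 runs as follows. If determination fails on a non-null set, there is a local analytic change of weights $\theta'\mapsto\theta$ that preserves the outputs on $S$. For $x\in S$, moving $W'$ while fixing $W'\tilde x$ does not change the output at $x$. In the coordinates $\theta$, this gives a linear relation among the derivatives of the network.

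A Wronskian argument shows that, for all but $\binom{2D}{2}$ inputs, such a relation is generated by relations with polynomial coefficients. The saturating tail of $\sigma$ reduces these to relations with constant coefficients. Some batch contains no exceptional input. On each of its blocks of dimension at least two, the change of weights must then act affinely on first-layer preactivations. Such an identity extends from the batch points to the whole block.

## 4 Polynomial Families

For polynomial families a different rule gives a nearly linear bound, with no condition on the architecture. Suppose that for each $x$, the function $g_x:\theta\mapsto f_\theta(x)$ is a polynomial of degree at most $\Delta\ge1$. Let $D_0\le D$ be the *algebraic dimension* of the family, that is, the transcendence degree of the field generated over $\mathbb R$ by all the $g_x$.

**Theorem 4.1.** *The assignment*
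$$\mathrm{cl}(S)=\{x: g_x\in\mathbb R(g_{x'}:x'\in S)\}$$
*is a closure rule of length $D_0(1+\log_2\Delta)$. Hence, outside a null set of parameters, Algorithm 1 is $\epsilon$-optimal in all but $HD_0(1+\log_2\Delta)$ episodes.*

Each observation outside the closure either raises a transcendence degree or at least doubles a field degree. Bézout's inequality limits the number of doublings. The proof is in Appendix B.

**Example 4.2.** The rank $k$ polynomials $\sum_{i\le k}\lambda_i\langle v_i,x\rangle^{p_i}$ of [HHK+21a], with given $p_i\le p$, have $D=k(d+1)$ and $\Delta\le p+1$. Their second family consists of an unknown degree $p$ polynomial applied to $Ux$, with $U\in\mathbb R^{k\times d}$. It has $D=dk+\binom{k+p}{p}$ and $\Delta\le p+1$.

**Example 4.3.** A network with $L$ hidden layers and activations of degree $p\geq2$ has $\Delta\le(p+1)^L$, under any pattern of weight sharing. The bound is $O(HDL\log p)$.

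### 4.1 Necessity of the Assumptions

A *mistake* is an episode that is not optimal. A prior with a density gives every null set probability zero, so parts 2–4 below survive the removal of any null set.

**Theorem 4.4.** *The following hold for every randomized online algorithm.*

1. ***The null set is needed.*** *For each activation in Definition 3.1, there is an MDP with two actions and $d=H+1$, whose $Q^*$ has one hidden layer of width $d$, on which the algorithm makes at least $(2^H-1)/2$ expected mistakes.*
2. ***ReLU is generically hard.*** *For $f_\theta(x)=\max\{0,w^\top x+b\}$, with $H=1$ and action features $\{\pm1\}^d$, some prior with a density forces $(2^d-1)/2$ expected mistakes.*
3. ***Analyticity is not enough.*** *For $f_\theta(x)=\cos(wx+b)$, with $H=1$, two actions and integer features, there is a prior with a density such that, for every $n$, some sequence of $n$ initial states forces $n/3$ expected mistakes.*
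4. ***Theorem 4.1 is tight in $D$ and $\Delta$.*** *If $\Delta$ is a power of two, there are a polynomial family and a prior with a density that force $\frac12D(1+\log_2\Delta)$ expected mistakes, with $H=1$ and two actions.*

Parts 1 and 2 adapt standard hidden-action constructions; see [DYM21] for ReLU. Proofs are in Appendix C.

## 5 Conclusions

In deterministic MDPs, realizability suffices for efficient online exploration at almost every parameter, both for the networks of Definition 3.1 and for all polynomial families. No richness of the features is needed.

The exceptional set contains meaningful problems, including sparse-reward combination locks. The results also give no bound on numerical conditioning, and a finite-precision version is the most important next step. We do not know whether $O(dD^2)$ can be reduced to $O(D)$ for arbitrary analytic heads. Theorem 3.5 does not cover SiLU or shared weights in the first layer, although both are allowed in later layers.

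## References

[AGA+23] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[BM48] S. Bochner, W. Martin. *Several Complex Variables*. Princeton, 1948.

[CMNT23] J. Cruickshank, F. Mohammadi, A. Nixon, S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

[Con05] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

[DLMF] *NIST Digital Library of Mathematical Functions*, Chapter 7.

[DLMW20] S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.

[DYM21] K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning. NeurIPS, 2021.

[Fed69] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[Fef94] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

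[GT26] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

[HHK+21a] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Going beyond linear RL: Sample efficient neural function approximation. NeurIPS, 2021. arXiv:2107.06466.

[HHK+21b] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

[KTT15] F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.

[KZW26] Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration. arXiv:2603.00716.

[LKFS22] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.

[LLW08] L. Li, M. Littman, T. Walsh. Knows what it knows: A framework for self-aware learning. ICML, 2008.

[MRO26] Z. Mhammedi, A. Rakhlin, N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.

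[OPPS22] A. Ovchinnikov, A. Pillay, G. Pogudin, T. Scanlon. Multi-experiment parameter identifiability of ODEs and model theory. *SIAM J. Appl. Algebra Geom.*, 2022.

[RV13] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[Son02] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[VB21] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.*, 2021.

[WV17] Z. Wen, B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.*, 2017.

## A Omitted Proofs in Section 3

### A.1 Proofs of Lemma 3.2 and Theorem 3.5

*Proof of Lemma 3.2.* There are countably many pairs $(S,x)$ with $S$ a finite sequence in $\mathcal X$ and $x\in\mathcal X\cap\mathrm{cl}(S)$. Let $\mathcal N$ be the union of their exceptional null sets.

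We show by induction over episodes that every label in $S_h$ is the true value of $f_{\theta_h}$. Suppose this holds at the start of an episode. Then exact fits exist, and $f_{\hat\theta_h}=f_{\theta_h}$ on $\mathcal X\cap\mathrm{cl}(S_h)$. At a non-exploring step, all estimated action values at $s_h$ are therefore correct, and $\hat V_h(s_h)=V_h^*(s_h)$. If $h$ is the last exploring step, then either $h=H$ or step $h+1$ is non-exploring. In both cases the new label equals $Q_h^*(s_h,a_h)$.

Each list receives at most $E$ points, so at most $HE$ episodes contain an exploring step. With one pooled list, at most $E$ do. In every other episode,
$$V_1^*(s_1)-\sum_hr_h(s_h,a_h)=\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\le\epsilon.\qquad\square$$

*Proof of Theorem 3.5, given Theorem 3.4.* The batches are disjoint because stored points belong to the closure. Theorem 3.4 therefore gives condition 1 of Definition 2.2.

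A point is stored only in a batch that does not cover it. It either opens a new block or merges at least two blocks. In one batch, the first event happens at most $d+1$ times, and hence the second at most $d$ times. So each batch has at most $2d+1$ points, which gives condition 2. Now apply Lemma 3.2. $\square$

### A.2 Two properties of the first layer

Write $F(z,\eta)=G(\sigma(z),\eta)$, so that $f_\theta(x)=F(W\tilde x,\eta)$. Let $\nabla F\in\mathbb R^{m+q}$ be its full gradient. The directions along which $F(\cdot,\eta)$ is constant form the subspace
$$N(\eta)=\{\nu\in\mathbb R^m:\langle\nabla_zF(z,\eta),\nu\rangle=0\text{ for all }z\}.$$

**Lemma A.1.** *For every $\eta$ the following hold.*

**(A)** *If $F(\cdot+\nu,\eta)=F(\cdot,\eta)$, then $\nu\in N(\eta)$.*

**(T)** *There is $u\in\mathbb R^m$ such that, for every $z^0\in\mathbb R^m$ and every polynomial map $P:\mathbb R\to\mathbb R^{m+q}$,*
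$$\langle\nabla F(z^0+cu,\eta),P(c)\rangle=0\ \ \forall c\quad\Longrightarrow\quad\langle\nabla F(z,\eta),P(c)\rangle=0\ \ \forall z,c.$$

These two properties and analyticity are all that Section A.3 uses about $F$.

*Proof for sigmoid, tanh and softplus.* Each activation is an analytic function of $e^z$ near $e^z=0$. So when all coordinates of $z$ are sufficiently negative, there are convergent expansions
$$F(z,\eta)=\sum_{\alpha\in\mathbb N^m}g_\alpha e^{\langle\alpha,z\rangle},\qquad\nabla F(z,\eta)=\sum_{\alpha\in\mathbb N^m}\Gamma_\alpha e^{\langle\alpha,z\rangle},$$
whose coefficients grow at most geometrically in $|\alpha|$.

If $\nu$ is a period, then $g_\alpha(e^{\langle\alpha,\nu\rangle}-1)=0$ for all $\alpha$. Thus $g_\alpha\langle\alpha,\nu\rangle=0$, and (A) follows by analytic continuation.

For (T), take $u$ with positive, rationally independent coordinates. Suppose some polynomial $\langle\Gamma_\alpha,P(c)\rangle$ is nonzero. Among such $\alpha$, a unique one minimizes $\langle\alpha,u\rangle$. Its term dominates the series as $c\to-\infty$, contradicting the hypothesis. So all these polynomials vanish, which gives (T). $\square$

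*Proof for GELU.* Here $\sigma(z)=z\Psi(z)$, where $\Psi$ is the standard normal distribution function. We use two classical facts about the complementary error function [DLMF, §7.12(i), §7.13(ii)]:

- $\sigma(z)\sim-\Psi'(z)$ as $|z|\to\infty$, uniformly in $\operatorname{Re}z\le0$.
- The number of distinct complex zeros of $\sigma$ in $|z|\le R$ is asymptotic to $\kappa R^2$, for a constant $\kappa>0$.

Put $\rho=\sigma'/\sigma$. Its poles are the zeros of $\sigma$. By the first fact, $\rho(z)=O(|z|)$ for large $z$ in the left half-plane.

Expand $G(y,\eta)=\sum_\alpha g_\alpha(\eta)y^\alpha$ at $y=0$. Let $u$ be positive with rationally independent squares, and put $\mu_\alpha=\sum_j\alpha_ju_j^2$. These numbers are distinct, and only finitely many lie below any bound. As $c\to-\infty$,
$$|\sigma(z^0+cu)^\alpha|=\exp\big(-\mu_\alpha c^2/2+O(|\alpha||c|)\big).\tag{1}$$
Consider a series in these monomials whose coefficients are bounded by $C^{1+|\alpha|}|c|^C$. By (1), for each $\mu$ its terms with $\mu_\alpha>\mu$ sum to $O(e^{-(\mu/2+\delta)c^2})$ for some $\delta>0$. We call this the *tail bound*.

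For (T), require also that $u_j^2>\sum_{l<j}u_l^2$ for all $j$. Write $P=(P_1,\dots,P_m,P_\eta)$. For very negative $c$, the hypothesis reads $\sum_\alpha B_\alpha(c)\,\sigma(z^0+cu)^\alpha=0$, where
$$B_\alpha(c)=\sum_j\alpha_jg_\alpha P_j(c)\,\rho(z_j^0+cu_j)+\langle\nabla_\eta g_\alpha,P_\eta(c)\rangle .$$

Suppose some $B_\alpha$ is nonzero, and take the one with least $\mu_\alpha$. By the tail bound, it decays faster than every exponential along the negative real axis. For suitable $n$ and $R$, the function $c^{-n}B_\alpha(c)$ is holomorphic and bounded by a constant $C$ on $\operatorname{Re}c\le-R$.

For $\omega>0$, consider $e^{-\omega(c+R)}c^{-n}B_\alpha(c)$. It has exponential type and is bounded on the boundaries of the two quadrants of this half-plane. By Phragmén–Lindelöf it is bounded on both quadrants. A second application bounds it by $C$ on the whole half-plane. Letting $\omega\to\infty$ gives $B_\alpha=0$, a contradiction.

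So every $B_\alpha$ vanishes as a meromorphic function. The function $\rho(z_j^0+cu_j)$ has asymptotically $\kappa u_j^2R^2$ poles in $|c|\le R$. If $\alpha_jg_\alpha P_j\ne0$ for some $j$, then the largest such $j$ contributes more poles than all the others together. This is impossible. Hence every $\alpha_jg_\alpha P_j$ vanishes, and then so does every $\langle\nabla_\eta g_\alpha,P_\eta\rangle$. It follows that $P_j\,\partial_{y_j}G\equiv0$ and $\langle\nabla_\eta G,P_\eta\rangle\equiv0$, which proves (T).

For (A), let $\nu$ be a period. Call $\alpha$ *active* if $g_\alpha\neq0$ and $\alpha_j\nu_j\ne0$ for some $j$. Choose a new positive $u$, with rationally independent squares, such that $\sum_j\alpha_j\nu_ju_j\ne0$ for every active $\alpha$. This excludes only a null set of $u$. Periodicity gives
$$\sum_{\alpha\text{ active}}g_\alpha\big(\sigma(cu+\nu)^\alpha-\sigma(cu)^\alpha\big)=0 .$$
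For each active $\alpha$, the ratio of the two monomials is $\exp(-c\sum_j\alpha_j\nu_ju_j+O(1))$, which tends to $0$ or $\infty$. By (1) and the tail bound, the active term with least $\mu_\alpha$ would dominate the sum. So there is no active index. Thus $G(\cdot,\eta)$ does not depend on any coordinate $j$ with $\nu_j\ne0$, and $\nu\in N(\eta)$. $\square$

### A.3 Proof of Theorem 3.4

We may assume $x_0\notin S$. Suppose that determination fails on a non-null set. By Claim D.1, there is an analytic diffeomorphism
$$\tau:U'\to U,\qquad\theta'=(W',\eta')\mapsto\theta=(W,\eta),$$
between nonempty connected open subsets of $\mathbb R^D$, such that throughout $U'$,
$$f_\theta|_S=f_{\theta'}|_S\qquad\text{and}\qquad f_\theta(x_0)\ne f_{\theta'}(x_0).\tag{2}$$

**Step 1: There are few exceptional inputs.** For $\gamma\in\mathbb R^m$ and $\ell\in\mathbb R^d$, let $\xi$ and $\zeta$ be the constant vector fields on $U'$ given by
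$$\xi:\ \dot W'=\gamma\,(0,\ell^\top),\qquad\zeta:\ \dot W'=\gamma\,(1,0),$$
both with $\dot\eta'=0$. As $\gamma$ and $\ell$ vary, the fields $\xi-(\ell^\top x)\zeta$ span all directions with $\dot W'\tilde x=0$ and $\dot\eta'=0$.

Put $v(\theta)=(\tau_*\xi,\tau_*\zeta)(\theta)\in\mathbb R^{2D}$. This vector does not depend on $x$. The derivative of $(W\tilde x,\eta)$ along $\xi-(\ell^\top x)\zeta$ equals $A_xv(\theta)$, for a matrix $A_x$ that depends only on $x$ and $\ell$. Define the analytic function
$$e_x(z,\theta,\gamma,\ell)=\langle\nabla F(z,\eta),A_xv(\theta)\rangle.$$
For $x\in S$, (2) gives $F(W\tilde x,\eta)=F(W'\tilde x,\eta')$. The right side is constant along this field, so
$$e_x(W\tilde x,\theta,\gamma,\ell)=0.\tag{3}$$

Call $x\in S$ *good* if $e_x\equiv0$, and *bad* otherwise. We claim that at most $\binom{2D}2$ points are bad.

Fix $(z^*,\theta^0,\gamma,\ell)$ at which $e_x\ne0$ for every bad $x$, and write $\theta^0=(W^0,\eta^0)$. Let $u$ be given by (T) at $\eta^0$. Choose $w\in\mathbb R^d$ such that the numbers $\lambda_x=w^\top x$, $x\in S$, are distinct. On a small disc around the origin of $\mathbb R^2$, set
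$$\theta(b,t)=\big(W^0+u\,(b,tw^\top),\ \eta^0\big).$$
At this parameter, $W\tilde x=W^0\tilde x+(b+\lambda_xt)u$.

Apply Claim D.2 to $v(\theta(b,t))$, obtaining a set $\Lambda$ of at most $\binom{2D}2$ slopes. Let $x\in S$ have $\lambda_x\notin\Lambda$, and let $P_1,\dots,P_k$ be the polynomial maps that the claim provides for $\lambda_x$.

On a chord $b+\lambda_xt=c$, the gradient in (3) is constant. It is therefore orthogonal to the image under $A_x$ of the span of $v$ on that chord. Hence
$$\langle\nabla F(W^0\tilde x+cu,\eta^0),A_xP_i(c)\rangle=0$$
for $c$ in an interval, and so for all $c$. By (T), $\langle\nabla F(z^*,\eta^0),A_xP_i(c)\rangle=0$ for all $c$ and $i$.

It follows that $e_x(z^*,\theta(b,t),\gamma,\ell)$ vanishes on an open subset of the disc, and thus at its center. So $x$ is not bad, which proves the claim.

**Step 2: The head changes only by translation.** Since $2D^2>\binom{2D}2$, some batch $B$ consists of good points. Let $\mathcal L$ be its block containing $\tilde x_0$, and put $B_0=\{x\in B:\tilde x\in\mathcal L\}$. The vectors $\tilde x$, $x\in B_0$, span $\mathcal L$. As $x_0\notin B$, the set $B_0$ contains two distinct points $x_1,x_2$.

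The number $m-\dim N(\eta)$ is the rank of the family $\{\nabla_zF(z,\eta)\}_z$. It is maximal outside the zero set of a nonzero analytic minor. We can therefore fix a point $(W_0',\eta')\in U'$ at which $\dim N(\eta')$ takes its minimum over $\mathbb R^q$.

From now on $\eta'$ is fixed, and $W'$ ranges over a small ball around $W'_0$. Then $(W,\eta)$ is an analytic function of $W'$. Denote its value at $W_0'$ by $(W_0,\eta_0)$, and put $\Phi=F(\cdot,\eta_0)$ and $N=N(\eta_0)$. Goodness says:

> $(*)$ For $x\in B$, the function $F(\cdot+W\tilde x,\eta)$ is unchanged when $W'$ moves along a segment on which $W'\tilde x$ is constant.

Choose a row vector $\omega$ with $\omega\tilde x_1=0$ and $\omega\tilde x_2=1$. Join $W_0'$ to $W'$ by two segments through
$$\bar W'=W_0'+(W'-W_0')\tilde x_2\,\omega .$$
The first segment fixes the product with $\tilde x_1$, and the second fixes the product with $\tilde x_2$. Let $\bar W$ be the value of $W$ at $\bar W'$. Two applications of $(*)$ give
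$$F(\cdot,\eta)=\Phi(\cdot+\nu),\qquad\nu=(W_0-\bar W)\tilde x_1+(\bar W-W)\tilde x_2 .$$

Let $\Pi$ be the orthogonal projection onto $N^\perp$, and set $Z=\Pi\big(W+\nu\,(1,0)\big)$. This matrix is analytic in $W'$, and
$$F(\cdot+W\tilde x,\eta)=\Phi(\cdot+Z\tilde x)\qquad\text{for every }x\in\mathbb R^d.\tag{4}$$

**Step 3: $Z$ is affine on the block.** Write $\dot Z$ for the derivative of $Z$ in a direction $\dot W'$. If $x\in B$ and $\dot W'\tilde x=0$, then $(*)$ and (4) give $\dot Z\tilde x\in N\cap N^\perp=\{0\}$. So at each $W'$ there is a linear map $M_x:\mathbb R^m\to N^\perp$ with
$$\dot Z\tilde x=M_x\dot W'\tilde x\qquad\text{for all }\dot W'.$$

We claim that every block has a single map $M$ with $\dot Zy=M\dot W'y$ for all $y$ in the block. Follow the construction in Definition 3.3. For a new block $\mathbb R\tilde x$, take $M_x$.

Suppose instead that $\tilde x=\sum_iy_i$ merges blocks with maps $M_i$, where each component $y_i$ is nonzero. Then $\sum_i(M_i-M_x)\dot W'y_i=0$ for all $\dot W'$. The $y_i$ are linearly independent, so the vectors $\dot W'y_i$ can be prescribed arbitrarily. Thus every $M_i$ equals $M_x$, which proves the claim.

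Let $M=M(W')$ be the map for $\mathcal L$. For $i=1,2$, the vector $Z\tilde x_i$ is locally a function of $W'\tilde x_i$ alone, and $M$ is its Jacobian. So $M$ has derivative zero in every direction with $\dot W'\tilde x_1=0$, and in every direction with $\dot W'\tilde x_2=0$. These directions span the whole space, so $M$ is constant. Integrating, there is a fixed linear map $C:\mathcal L\to N^\perp$ with
$$Zy=MW'y+Cy\qquad(y\in\mathcal L).\tag{5}$$

**Step 4: Extension to $x_0$.** Let $x\in B_0$. By (2), (4) and (5),
$$\Phi(MW'\tilde x+C\tilde x)=F(W'\tilde x,\eta').$$
Since $W'\tilde x$ ranges over an open set, analyticity yields
$$\Phi(Mz+C\tilde x)=F(z,\eta')\qquad\text{for all }z\in\mathbb R^m.\tag{6}$$

In particular $\ker M\subset N(\eta')$. By the choice of $\eta'$,
$$\operatorname{rank}M\ge m-\dim N(\eta')\ge\dim N^\perp,$$
so $M$ maps onto $N^\perp$.

Compare (6) for two points $x,x'\in B_0$. As $M$ is onto $N^\perp$ and $\Phi$ is constant along $N$, the vector $C\tilde x-C\tilde x'$ is a period of $\Phi$. By (A) it lies in $N\cap N^\perp=\{0\}$. Thus $C\tilde x$ is the same for all $x\in B_0$.

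Finally, $\tilde x_0$ is a linear combination of these vectors $\tilde x$. The coefficients sum to one, because all first coordinates equal one. So $C\tilde x_0$ has the same common value, and (6) also holds for $x_0$. Taking $z=W'\tilde x_0$ and using (4) and (5), we obtain $f_\theta(x_0)=f_{\theta'}(x_0)$. This contradicts (2). $\square$

## B Omitted Proofs in Section 4

We use Bézout's inequality in the following standard form. If $b_1,\dots,b_D\in\mathbb R[\theta]$ are algebraically independent, then
$$[\mathbb R(\theta):\mathbb R(b_1,\dots,b_D)]\le\prod_i\deg b_i .$$
Indeed, the left side is the number of points in a generic complex fiber of $(b_1,\dots,b_D)$.

*Proof of Theorem 4.1.* Let $x\in\mathrm{cl}(S)$, and write $g_S=(g_{x'})_{x'\in S}$. There are polynomials $A,B$ with $B(g_S)\,g_x=A(g_S)$ and $B(g_S)\not\equiv0$. This identity holds at every parameter. So $S$ determines $x$ at each $\theta$ outside the zero set of $B(g_S)$, which is null.

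Now let $x_1,\dots,x_n$ be as in condition 2 of Definition 2.2. Put $g_t=g_{x_t}$ and $K_t=\mathbb R(g_1,\dots,g_t)$, so that $g_t\notin K_{t-1}$. Let $I$ be the set of $t$ for which $g_t$ is transcendental over $K_{t-1}$.

The polynomials $g_t$, $t\in I$, are algebraically independent, so $|I|\le D_0$. Complete them by coordinate functions to a transcendence basis $\mathcal B$ of $\mathbb R(\theta)$. Bézout's inequality gives $[\mathbb R(\theta):\mathbb R(\mathcal B)]\le\Delta^{|I|}$.

Consider $t\notin I$. The field $K_{t-1}$ is algebraic over $\mathbb R(g_s:s\in I,\ s<t)$. The remaining elements of $\mathcal B$ are therefore algebraically independent over $K_{t-1}$. So $K_{t-1}(\mathcal B)$ is a purely transcendental extension of $K_{t-1}$, and it contains no new element algebraic over $K_{t-1}$. In particular it does not contain $g_t$, and
$$[K_t(\mathcal B):K_{t-1}(\mathcal B)]\ge2.$$

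The tower law now gives $2^{n-|I|}\le\Delta^{|I|}$. Hence $n\le D_0(1+\log_2\Delta)$, and Lemma 3.2 completes the proof. $\square$

## C Omitted Constructions and Proofs in Subsection 4.1

Parts 1 and 2 use the following observation. Suppose one of $n$ candidates is hidden uniformly at random, and a wrong guess reveals only that it is wrong. Then the expected number of wrong guesses before the first success is at least $(n-1)/2$.

**Part 1.** The actions are $\pm1$, and the state records the previous actions. The only nonzero reward is $1$, paid at the last step if the action sequence equals a hidden $a^*\in\{\pm1\}^H$. Use the features $(a_1,\dots,a_h,0,\dots,0,h)\in\mathbb R^{H+1}$.

The quantity $t=\sum_{i\le h}a_i^*a_i-h$ is linear in the features and lies in the $d$-element set $\{0,-2,\dots,-2H\}$. Moreover $Q_h^*=\mathbf 1\{t=0\}$.

The functions $t\mapsto\sigma(\alpha t+\beta)$ span all functions on this set. To see this, suppose $\sum_t\omega_t\sigma(\alpha t+\beta)=0$ for all $\alpha,\beta$. Differentiating $j$ times at $\alpha=0$ gives $\sigma^{(j)}(\beta)\sum_t\omega_tt^j=0$. Since $\sigma$ is not a polynomial, all these moments vanish, and so $\omega=0$. Thus $d$ neurons represent $Q^*$ exactly, and the observation applies with $n=2^H$.

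**Part 2.** Draw $a^*$ uniformly from $\{\pm1\}^d$. Then draw $(w,b)$ uniformly from the open set
$$\|w-a^*\|_1+|b+d-1|<1/2 .$$
The reward exceeds $1/2$ at $a^*$ and is zero at every other action. The observation applies with $n=2^d$.

Parts 3 and 4 use a second observation. If $w$ is uniform on $[0,2\pi]$ and $b$ is fixed, then conditionally on $2^{j+1}w\bmod2\pi$, the value $\cos(2^jw+b)$ has a fixed magnitude and a uniform sign.

**Part 3.** Draw $w$ uniformly from $[0,2\pi]$ and, independently, $b$ uniformly from $(\pi/3,2\pi/3)$. Reveal $b$ to the learner. In state $j$ the two actions have features $2^j$ and $0$. Present the states in the order $j=n-1,\dots,0$.

All rewards before state $j$ are determined by $b$ and $2^{j+1}w\bmod2\pi$. With probability $2/3$ we have $|\cos(2^jw+b)|>1/2>|\cos b|$. On this event the unknown sign decides which action is optimal. So each episode is a mistake with probability at least $1/3$.

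**Part 4.** The states are pairs $(i,j)$ with $1\le i\le D$ and $0\le j\le\log_2\Delta$. The actions are $a=\pm1$, and the features are $(i,j,a)$. Let $f_\theta(i,j,a)=a\,\mathsf T_{2^j}(\theta^{(i)})$, where $\mathsf T_n$ is the Chebyshev polynomial of degree $n$ and $\theta^{(i)}$ is the $i$th coordinate. Set $f_\theta=0$ at all other inputs.

Take $\theta^{(i)}=\cos w_i$ with independent $w_i$ uniform on $[0,2\pi]$. The reward is then $a\cos(2^jw_i)$. For each $i$, present the states in decreasing order of $j$. Each of the $D(1+\log_2\Delta)$ episodes is a mistake with probability $1/2$. $\square$

## D Technical claims

**Claim D.1.** *Let $y:\mathbb R^D\to\mathbb R^n$ and $g:\mathbb R^D\to\mathbb R$ be analytic. Suppose the set*
$$\{\theta:\ \text{some }\theta'\text{ has }y(\theta')=y(\theta)\text{ and }g(\theta')\ne g(\theta)\}$$
*is not null. Then there is an analytic diffeomorphism $\tau:U'\to U$ between nonempty connected open sets such that $y\circ\tau=y$, and $g\circ\tau\ne g$ at every point of $U'$.*

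*Proof.* Let $k$ be the maximal rank of $dy$. It is attained on an open set with null complement. By the analytic constant rank theorem, this open set has a countable base of charts $U$ in which $y$ is a projection onto an embedded $k$-dimensional analytic submanifold $y(U)$. Within such a chart, the preimage of a set of zero $k$-dimensional Hausdorff measure $\mathcal H^k$ is null.

By Sard's theorem in the form [Fed69, Theorem 3.4.3], the image under a smooth map of the points of rank less than $k$ has zero $\mathcal H^k$ measure. So after discarding a null set of $\theta$, both $\theta$ and every $\theta'$ with the same image have rank $k$.

By continuity of $g$ and countability of the base, there are then charts $U,U'$ with
$$g(U)\cap g(U')=\emptyset\qquad\text{and}\qquad\mathcal H^k\big(y(U)\cap y(U')\big)>0 .$$

Take a point of the intersection, every neighborhood of which meets the intersection in positive measure. Near it, analytic defining equations of $y(U')$ vanish on a positive-measure subset of $y(U)$. They therefore vanish on a neighborhood of the point in $y(U)$. So the two submanifolds share a relatively open piece.

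Over a small connected open part $Y$ of this piece, each of $U$ and $U'$ contains an open set analytically isomorphic to $Y\times(0,1)^{D-k}$, with $y$ as the projection. Identifying these two sets gives $\tau$. $\square$

**Claim D.2.** *Let $v:\Omega\to\mathbb R^n$ be analytic on an open disc $\Omega\subset\mathbb R^2$. Let $O(\lambda,c)$ be the span of the values of $v$ on the chord $\{(b,t)\in\Omega:b+\lambda t=c\}$. There is a set $\Lambda$ of at most $\binom n2$ reals with the following property.*

*For each $\lambda\notin\Lambda$, there are polynomial maps $P_1,\dots,P_k:\mathbb R\to\mathbb R^n$ and a nonempty open interval of values $c$ on which the chord is nonempty and*
$$O(\lambda,c)=\operatorname{span}\{P_1(c),\dots,P_k(c)\}.$$

*Proof.* Let $k$ be the largest dimension of any $O(\lambda,c)$. We may assume $k\ge1$. The derivative along a chord is $\partial_\lambda^{\parallel}=\partial_t-\lambda\partial_b$. Form the $n\times k$ matrix
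$$J(\lambda,b,t)=\big[v,\ \partial_\lambda^{\parallel}v,\ \dots,\ (\partial_\lambda^{\parallel})^{k-1}v\big](b,t).$$
Its columns lie in $O(\lambda,b+\lambda t)$. Its $k\times k$ minors are polynomials in $\lambda$ of degree at most $K=\binom k2$.

On a chord where the span has dimension $k$, some $k$ coordinates of $v$ are linearly independent analytic functions. Call their index set $I$. Their Wronskian is not identically zero. So there is a point $(b_0,t_0)$ at which $\det J_I(\cdot,b_0,t_0)$ is a nonzero polynomial. Let $\Lambda$ be its set of real roots.

Fix $\lambda_0\notin\Lambda$ and put $c_0=b_0+\lambda_0t_0$. Near $(\lambda_0,b_0,t_0)$, the matrix $JJ_I^{-1}$ is the unique basis matrix of $O(\lambda,b+\lambda t)$ whose rows indexed by $I$ form the identity. Hence
$$JJ_I^{-1}=R(\lambda,b+\lambda t)$$
for a matrix $R(\lambda,c)$ analytic near $(\lambda_0,c_0)$. By Cramer's rule, for fixed $(b,t)$ each entry is a ratio of polynomials in $\lambda$ of degree at most $K$.

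Choose $t_1\ne t_0$ close to $t_0$, and use the linear coordinates $\alpha=c-\lambda t_0$ and $\beta=c-\lambda t_1$. Fixing $\alpha$ selects the lines through $(\alpha,t_0)$, and fixing $\beta$ selects those through $(\beta,t_1)$. Take a small box in these coordinates around $(\lambda_0,c_0)$. On it, each entry $\varrho$ of $R$ is rational of degree at most $K$ in either variable when the other is fixed.

We show that $\varrho$ is jointly rational. For fixed $\beta$, the vectors
$$\psi(\alpha,\beta)=\big(\alpha^i,\ \alpha^i\varrho(\alpha,\beta)\big)_{0\le i\le K}$$
span a proper subspace of $\mathbb R^{2K+2}$. Let $s$ be the largest dimension of this subspace, attained at $\beta_*$ by the points $\alpha_1,\dots,\alpha_s$.

The vectors $\psi(\alpha_j,\beta)$ are rational in $\beta$, and $s<2K+2$. So some nonzero polynomial vector in $\beta$ is orthogonal to all of them. For $\beta$ near $\beta_*$, they span every $\psi(\alpha,\beta)$, by maximality of $s$. We obtain polynomials $A,B$ in two variables, not both zero, with $A+B\varrho=0$ on an open set and hence on the box. Necessarily $B\ne0$. After cancelling common factors, we may take $A$ and $B$ coprime.

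Return to the coordinates $(\lambda,c)$. If $B(\lambda_0,\cdot)$ vanished identically, so would $A(\lambda_0,\cdot)$, and $\lambda-\lambda_0$ would divide both. Thus $\varrho(\lambda_0,\cdot)$ is rational. Clear denominators in the columns of $R(\lambda_0,\cdot)$, and restrict to an interval near $c_0$ on which the denominators do not vanish. This gives $P_1,\dots,P_k$. $\square$
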